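# On the optimal number of augmented predictors for order determination in Gaussian models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Predictor augmentation estimates a rank by appending $r$ artificial noise variables to a $p$-dimensional predictor and inspecting the weight that the sample eigenvectors put on them. We determine how weak a signal this device can reveal when $r\to\infty$ and $r=O(p)$. We treat Gaussian principal component analysis with $n$ observations, and sliced inverse regression with a standard normal predictor and a fixed number of slices. For arbitrary rules based on a fixed number of leading eigenvectors of one augmented matrix, we give a necessary and sufficient condition for distinguishing order one from order zero. The best $r$ for such rules is of order $p/\min(n,p)^{1/3}$ in the first setting, hence $p^{2/3}$ when $n\ge p$, and of order $p$ in the second. With this choice, a simple estimator attains the lower bound for every bounded order. In principal component analysis, the loss caused by a larger $r$ persists if the leading eigenvalues of the augmented matrix are also used.

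*Some key words:* Contiguity; Detection boundary; Eigenvector; Order determination; Phase transition; Predictor augmentation.

## 1. INTRODUCTION

Most dimension reduction methods retain the leading eigenvectors of a sample matrix, and the user must decide how many. Luo & Li (2021) proposed to decide by adding $r$ simulated noise variables to the $p$ observed ones. An eigenvector that carries no signal cannot tell simulated noise from real noise, so about $r/(p+r)$ of its squared length falls on the new coordinates. An eigenvector that carries signal puts less there.

The choice of $r$ has remained unsettled. Theorem 4 of Luo & Li (2021) gives consistency when the matrix is estimated at a rate $\omega\to0$ and $p\omega\ll r=O(p)$, and their simulations favour $r\approx p/5$. The strongest later result that we know is that of Radojičić & Virta (2025), for Gaussian principal component analysis with $p$ and $r$ proportional to the sample size $n$. They show that the original estimator can be inconsistent. They also construct one that is consistent when the noise variance is known and the spikes are fixed, distinct and above the limit of $\{(p+r)/n\}^{1/2}$, and they advise taking $r$ as large as this condition permits. Both papers analyse particular estimators. Neither gives a lower bound for rules that use the full distribution of the augmented eigenvectors.

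In this paper we prove such a bound and show that it is attained. Consider Gaussian principal component analysis with $n=p$, unit noise variance, one spike of size $1+\delta$ with $\delta>0$, and $r\to\infty$, $r=O(p)$. The smallest $\delta$ detectable from a fixed number of leading eigenvectors of one augmented matrix is of order
$$
r/p+r^{-1/2}.
$$
The minimum is $p^{-1/3}$, reached only at $r\asymp p^{2/3}$. This is the width of the critical window of the phase transition of Baik et al. (2005). Augmented eigenvectors alone can therefore detect whatever the largest eigenvalue of the original matrix detects, but only for one order of magnitude of $r$. Any $r$ proportional to $p$ loses a constant factor in signal strength. Our results allow any relative growth of $n$ and $p$. They also cover sliced inverse regression with a standard normal predictor and a fixed number of slices, where $r\asymp p$ is optimal.

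The proofs need the order of the overlap between sample eigenvectors and the signal, with no loss of logarithmic factors. Limits for fixed spikes are due to Paul (2007), and Bloemendal et al. (2016) give bounds near the transition up to factors $n^\epsilon$. Inside the window, Bloemendal & Virág (2013) obtain the limiting eigenvalue laws, and Bao et al. (2026) obtain the overlap laws for Gaussian Wigner matrices. We prove the bounds that we need directly. The scale $p^{2/3}$ is also the one at which the edge of a Wigner matrix decorrelates from that of its minors (Bao et al., 2025).

We set up the problem in §2, give the exact boundary in §3, construct the estimator in §4 and optimize $r$ in §5. Eigenvalues, repeated augmentation and an unknown noise variance are treated in §6. All proofs are in the Supplementary Material below.

## 2. THE INFORMATION IN THE AUGMENTATION SUB-VECTORS

We work with two settings. In both, $B$ is a $p\times d$ matrix with orthonormal columns, $d$ is the order, and all parameters other than $d$ may vary with $n$.

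*Example 1.* In principal component analysis we observe $n$ independent normal vectors with covariance matrix $I_p+B\,\mathrm{diag}(\ell_1,\ldots,\ell_d)B^\top$, where $\ell_1\ge\cdots\ge\ell_d>0$. The statistic $\widehat M$ is the sample covariance matrix. Put $m=n-1$ and $\theta_j=m\ell_j$.

*Example 2.* In sliced inverse regression we observe $n$ independent copies of $(Z,Y)$, where $Z$ is known to be $N(0,I_p)$ and $Y$ is independent of $Z$ given $B^\top Z$. The range of $Y$ is cut into a fixed number $H$ of nonrandom slices, with probabilities bounded away from zero. The covariance matrix $M$ of $E(Z\mid\text{slice})$ has rank $d$ and positive eigenvalues $\ell_1\ge\cdots\ge\ell_d$. The statistic $\widehat M$ is the between-slice sample covariance matrix of $Z$. Put $m=H-1$ and $\theta_j=n\ell_j$.

In both examples $n\widehat M=DD^\top$, where $D$ is the $p\times n$ matrix of predictors multiplied by an $n\times m$ matrix of orthonormal contrasts. If a slice is empty, which has probability tending to zero, we complete the contrasts arbitrarily. Augmenting the predictor by independent $N(0,I_r)$ vectors appends $r$ standard normal rows to $D$. Call the result $D^*$, and let $N=p+r$.

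Fix an integer $K\ge1$. Unless stated otherwise, we assume that
$$
n,p,r\to\infty,\qquad r=O(p),\qquad d\le K\le m. \tag{1}
$$
Let $\Lambda=(\hat\lambda_1,\ldots,\hat\lambda_K)$ contain the largest eigenvalues of $D^*D^{*\top}$, and let $U$ be the $N\times K$ matrix of corresponding eigenvectors. Signs and any ties are resolved uniformly at random. The last $r$ rows of $U$ form a matrix $U_S$, whose columns are the augmentation sub-vectors. Write $T=U_S^\top U_S$.

Our results are expressed through
$$
q=\min(m,p),\qquad r^*=p\,q^{-1/3},\qquad w_j=q^{1/3}\Big\{\frac{\theta_j}{(mN)^{1/2}}-1\Big\}. \tag{2}
$$
The number $w_j$ is the signed distance of the $j$th signal from the phase transition of the augmented matrix, in units of the critical window. The first lemma records what the two examples share.

LEMMA 1. *In Examples 1 and 2, $D=BA+\Gamma G$, where $(B,\Gamma)$ is orthogonal and $G$ is a standard normal matrix independent of the $d\times m$ matrix $A$. Under (1), the eigenvalues $t_1\ge\cdots\ge t_d$ of $AA^\top$ satisfy*
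$$
q^{1/3}\{(t_j-m)/(mN)^{1/2}-1\}=w_j+o_P(1+|w_j|).
$$

Let $O=(B^\top,0)U$ be the $d\times K$ matrix of overlaps. Write $\mathcal B(r,p)$ for the matrix beta law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, where $W_1,W_2$ are independent standard $K\times K$ Wishart matrices with $r$ and $p$ degrees of freedom. The next lemma is a matrix form of an invariance argument of Luo & Li (2021) and Radojičić et al. (2022).

LEMMA 2. *If $r\ge K$, then given $(\Lambda,O)$ the matrix $T$ is distributed as*
$$
(I-O^\top O)^{1/2}J(I-O^\top O)^{1/2},\qquad J\sim\mathcal B(r,p-d).
$$

Thus augmentation measures the unobservable overlap with an error of order $r^{-1/2}$. Increasing $r$ improves the measurement. It also lowers $w_j$, and so shrinks the quantity being measured.

## 3. THE SPECIAL CASE OF ONE SIGNAL

Any consistent estimator of the order must distinguish $d=0$ from $d=1$. Let $P_0$ be the model with $d=0$. Let $P_1$ be a model with $d=1$, rotated so that $B$ is uniform on the unit sphere. A lower bound under $P_1$ is also a lower bound for the least favourable direction.

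We say that a statistic *separates* if some sequence of tests based on it has error probabilities tending to zero under both $P_0$ and $P_1$. The tests may use the value of $\theta_1$. Define
$$
\gamma_j=(r/r^*)^{1/2}h(w_j),\qquad
h(w)=\begin{cases}1+w,&w\ge0,\\ (1-w)^{-2},&w<0.\end{cases} \tag{3}
$$

THEOREM 1. *In Examples 1 and 2, under (1), the matrix $U$ separates if and only if $\gamma_1\to\infty$. If $\gamma_1$ is bounded, then every rule $\hat d(U)$ with $P_0(\hat d=0)\to1$ also has $P_1(\hat d=0)\to1$.*

The theorem puts no restriction on how the $K$ eigenvectors are used. The rule may depend on their original coordinates as well as their augmentation sub-vectors.

The branch $w<0$ of (3) matters when $r\gg r^*$. In Example 1 with $r\asymp p$, the eigenvectors detect a spike lying below $\{(p+r)/n\}^{1/2}$ by a relative amount $o(q^{-1/4})$. The threshold suggested by probability limits in Radojičić & Virta (2025) is therefore correct to first order, although the exact boundary lies slightly below it.

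## 4. THE COUNTING ESTIMATOR

By Lemma 2, the signal alters the quadratic form of $T$ in at most $d$ directions. This suggests counting the unusually small eigenvalues of $T$. For $\alpha\in(0,1)$, let $c_\alpha$ be the $\alpha$-quantile of the smallest eigenvalue of a $\mathcal B(r,p)$ matrix. It depends only on $(\alpha,K,p,r)$. Define
$$
\hat d_\alpha=\text{the number of eigenvalues of }T\text{ smaller than }c_\alpha. \tag{4}
$$
The estimator needs one augmentation and uses no eigenvalue of $\widehat M$ or of its augmented version.

THEOREM 2. *In Examples 1 and 2 the following statements hold.*

*(i) For all $n,p,r$ with $d\le K\le\min(m,p,r)$, we have $P(\hat d_\alpha>d)\le\alpha$.*

*(ii) Assume (1), $d\ge1$ and $\gamma_d\to\infty$. If $d\ge2$, assume also that $w_d\to\infty$. Then $P(\hat d_\alpha<d)\to0$ for every fixed $\alpha$.*

Under (ii), or when $d=0$, it follows that $P(\hat d_\alpha=d)\to1$ if $\alpha\to0$ slowly enough. We then call the estimator consistent. The signals may be equal or of different orders of magnitude. The extra condition for $d\ge2$ follows from $\gamma_d\to\infty$ whenever $r=O(r^*)$, and so always in Example 2.

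## 5. THE OPTIMAL AUGMENTATION DIMENSION

To compare values of $r$, we measure the signal from the transition of the original matrix. Put
$$
\tau_j=q^{1/3}\Big\{\frac{\theta_j}{(mp)^{1/2}}-1\Big\},\qquad
\tau^{(r)}=q^{1/3}\{(1+r/p)^{1/2}-1\}\asymp r/r^*.
$$

THEOREM 3. *In Examples 1 and 2, under (1), the following statements hold.*

*(i) Suppose $r=O(r^*)$. Then $U$ separates if and only if $(r/r^*)^{1/2}\tau_1\to\infty$. For $1\le d\le K$, the estimator (4) is consistent if $(r/r^*)^{1/2}\tau_d\to\infty$.*

*(ii) Suppose $r/r^*\to\infty$, and fix $\epsilon>0$. Then $U$ does not separate if $\tau_1\le(1-\epsilon)\tau^{(r)}$. For $1\le d\le K$, the estimator (4) is consistent if $\tau_d\ge(1+\epsilon)\tau^{(r)}$.*

*(iii) If $\tau_1$ is bounded above, then $U$ separates for no choice of $r$. In Example 1, and in Example 2 with $p=o(n^2)$, $U$ separates for every signal sequence with $\tau_1\to\infty$ if and only if $r\asymp r^*$.*

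In Example 1, the choice $r\asymp p/\min(n,p)^{1/3}$ gives consistency as soon as
$$
\ell_d\,(n/p)^{1/2}-1\gg\min(n,p)^{-1/3}.
$$
When $p/n$ has a positive finite limit, no method of any kind can improve the leading constant (Onatski et al., 2013).

In Example 2, $q$ is bounded and $r^*\asymp p$. The condition in (i) becomes
$$
r^{1/2}\,n\,\ell_d/p\to\infty. \tag{5}
$$
For a fixed signal and $\omega=(p/n)^{1/2}$, Theorem 4 of Luo & Li (2021) requires $p=o(n)$ and $r\gg p^{3/2}n^{-1/2}$. By (5), when the predictor is known to be standard normal, $r\gg p^2/n^2$ is enough, and no rule based on $U$ can do with less. This allows $p=o(n^2)$, so the order can be determined even when $\widehat M$ is inconsistent. With $r\asymp p$, condition (5) reads $\ell_d\gg p^{1/2}/n$. This is the detection rate of Lin et al. (2018) for single-index models without sparsity.

## 6. EXTENSIONS FOR PRINCIPAL COMPONENT ANALYSIS

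Luo & Li (2021) combine eigenvectors with eigenvalues, and average the squared lengths of the sub-vectors over $s$ augmentations. We now ask whether these steps move the boundary.

Let $T_1,\ldots,T_s$ come from independent augmentations of the same data, and let $\Lambda$ come from the first. Call a rule $\hat d(\Lambda,T_1,\ldots,T_s)$ *monotone* if the decision $\hat d=0$ is preserved when the $T_i$ increase in the positive semidefinite order. The dependence on $\Lambda$ is arbitrary.

THEOREM 4. *In Example 1, under (1), the following statements hold.*

*(i) The vector $\Lambda$ separates if and only if $w_1\to\infty$.*

*(ii) The pair $(\Lambda,U)$ separates if and only if $\max(w_1,\gamma_1)\to\infty$.*

*(iii) For fixed $s$, no monotone rule is consistent under both $P_0$ and $P_1$ unless $\max(w_1,\gamma_1)\to\infty$.*

Part (iii) applies to the estimator of Luo & Li (2021), with known noise variance and eigenvalues taken from one augmented matrix. Indeed, comparing their objective function at zero and at one is a monotone rule with $K=2$. If $r/p\to1/5$, every rule covered by the theorem fails when $\ell_1(n/p)^{1/2}$ tends to a limit below $1.2^{1/2}$. The estimator (4) with $r\asymp r^*$ succeeds for every limit above one.

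Parts (i) and (ii) show that the augmented eigenvectors can detect a signal that the augmented eigenvalues miss, but only when $r/r^*$ is unbounded. They never recover more than the augmentation has cost. Separation by $(\Lambda,U)$ requires $\tau_1\to\infty$, and then the largest eigenvalue of the original matrix already separates, by Lemma A below.

Now suppose that the covariance matrix in Example 1 is multiplied by an unknown $\sigma^2$. Let $l_1\ge\cdots\ge l_q$ be the nonzero eigenvalues of $DD^\top$, and put
$$
\hat\sigma^2=\frac{l_{K+1}+\cdots+l_q}{(q-K)\max(m,p)}.
$$

THEOREM 5. *Assume (1) and $r=o(p)$. The laws of $D^*$ under augmentation by $N(0,\hat\sigma^2I_r)$ and by $N(0,\sigma^2I_r)$ differ by $o(1)$ in total variation. Hence Theorem 2(ii) remains valid with $\hat\sigma^2$, and Theorem 2(i) holds with $\alpha+o(1)$ in place of $\alpha$.*

Since $r^*=o(p)$ in Example 1, the optimal procedure does not need the noise variance.

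Our lower bounds do not cover a growing $K$ or $s$. Nor do they cover rules that also consult the spectrum of the original matrix, as the estimator of Radojičić & Virta (2025) does. For $d\ge2$ and $r\gg r^*$, the upper and lower bounds are shown to agree only to the precision of Theorem 3(ii).

## SUPPLEMENTARY MATERIAL

### S1. *Conventions and proofs of Lemmas 1 and 2*

We abbreviate "with probability tending to one" to w.h.p., and pass to subsequences when convenient. A sequence is $O_P(1)$ if, for every deterministic $L\to\infty$, it is w.h.p. bounded by a fixed power of $L$. For probability laws $P,P'$ and an event $E$, the Kullback–Leibler divergence satisfies
$$
P(E)\log\{1/P'(E)\}\le \mathrm{KL}(P\,\|\,P')+\log2. \tag{S1}
$$

*Proof of Lemma 1.* In both examples the $\Gamma$-coordinates of the centred predictors are standard normal, and independent of the $B$-coordinates and the contrasts. This gives the representation.

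In Example 1, $A=\mathrm{diag}(1+\ell_j)^{1/2}A_0$ with $A_0$ standard normal. Since $A_0A_0^\top=m\{I+O_P(m^{-1/2})\}$, we have $t_j=(m+\theta_j)\{1+O_P(m^{-1/2})\}$. The error in the lemma is therefore $O_P\{q^{-1/6}(1+|w_j|)\}$, and $q\to\infty$.

In Example 2, let $\pi_i$ be the probability of slice $i$, $n_i$ its count, and $\bar z_i$ the population mean of $B^\top Z$ in it. Let $\bar A$ be the conditional mean of $A$ given the slice labels. When no slice is empty, the conditional mean of $\|A-\bar A\|_F^2$ is at most $d/\min_i\pi_i$. Also, uniformly in $x$,
$$
x^\top\bar A\bar A^\top x=\min_c\sum_i n_i(x^\top\bar z_i-c)^2=\{1+o_P(1)\}\,n\,x^\top B^\top MBx .
$$
Thus $t_j^{1/2}=\{1+o_P(1)\}\theta_j^{1/2}+O_P(1)$, so $t_j-m-\theta_j=o_P(\theta_j+N^{1/2})$. This is the claim, because $q$ is bounded. ∎

*Proof of Lemma 2.* Put $\nu=N-d$ and $\Gamma^*=\mathrm{diag}(\Gamma,I_r)$. The $\nu\times m$ matrix $G^*=\Gamma^{*\top}D^*$ is standard normal and independent of $A$. Multiply it on the left by an independent uniform orthogonal matrix. This preserves its law, fixes $(\Lambda,O)$ and rotates $\Gamma^{*\top}U$.

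The Gram matrix of $\Gamma^{*\top}U$ is $I-O^\top O$. Given $(\Lambda,O)$, it is therefore distributed as a uniform $\nu\times K$ orthonormal frame times $(I-O^\top O)^{1/2}$. Its last $r$ rows are $U_S$, and the Gram matrix of $r$ rows of such a frame has law $\mathcal B(r,\nu-r)$. ∎

### S2. *Eigenvalues*

Let $W=G^{*\top}G^*$, with eigenvalues $\mu_1\ge\cdots\ge\mu_m$. Put
$$
k=\min(m,\nu)\asymp q,\quad \eta=q^{-1/3},\quad \rho=(m\nu)^{1/2},\quad
\kappa=\frac{m^{1/2}}{m^{1/2}+\nu^{1/2}}\asymp(q/p)^{1/2},
$$
$$
t(\delta)=m+\rho(1+\delta),\qquad \phi(\delta)=\frac{\delta^2}{1+\delta},\qquad
\lambda(\delta)=(m^{1/2}+\nu^{1/2})^2+\rho\,\phi(\delta).
$$
The last two functions are used only for $\delta\ge0$. We have $t(0)/\lambda(0)=\kappa$, $\rho\eta^2=o\{\lambda(0)\}$ and $m+\nu\le2\rho^2/k$. For $c\ge1$,
$$
c\,\phi(\delta)\le\phi(c\delta)\le c^2\phi(\delta).
$$
For a nonrandom unit vector $e$, let $f(\delta)$ be the largest eigenvalue of $W+t(\delta)ee^\top$. The next lemma also holds with $r=0$.

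LEMMA A. *(i) If $\delta/\eta\to\infty$, then $f(\delta)=\lambda(\delta)+o_P\{\rho\phi(\delta)\}$.*

*(ii) Each of $\mu_1,\ldots,\mu_K$ equals $\lambda(0)+O_P(\rho\eta^2)$. So does $f(\delta)$ if $t(\delta)\ge0$ and $\delta/\eta$ is bounded above.*

*(iii) If $q\to\infty$, then $\liminf P\{\mu_K>\lambda(0)+C\rho\eta^2\}>0$ for every $C$.*

For $q\to\infty$, part (ii) is essentially contained in Bloemendal & Virág (2013). Our proof uses test vectors in the tridiagonal model, as in Ledoux & Rider (2010), and the Gaussian comparison described by Davidson & Szarek (2001).

*Proof.* By invariance, take $e$ to be the first coordinate vector. Householder reduction (Dumitriu & Edelman, 2002) turns $W$ into a tridiagonal matrix by a rotation fixing $e$. Its leading $k\times k$ block has diagonal entries $\chi_1^2$ and $\chi_i^2+\tilde\chi_{i-1}^2$ for $i\ge2$, and off-diagonal entries $\chi_i\tilde\chi_i$. Here $\chi_i$ and $\tilde\chi_i$ are independent chi variables with $\nu-i+1$ and $m-i$ degrees of freedom.

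In this basis, for $v$ supported on the first $k$ coordinates, put
$$
\Psi(v)=\rho^{-1}v^\top\{W+m\,ee^\top-(m+\nu)I\}v.
$$
The mean of a chi variable with $j$ degrees of freedom lies in $[(j-1)^{1/2},j^{1/2}]$. Hence the $i$th diagonal and off-diagonal entries of the form $\Psi$ have means $O(i/k)$ and $1+O(i/k)$. All entries have variance $O(1/k)$, and each is independent of all but a bounded number of the others. Therefore
$$
E\Big|\Psi(v)-2\sum_iv_iv_{i+1}\Big|\le C\Big\{k^{-1}\sum_i i\,v_i^2+k^{-1/2}\Big(\sum_iv_i^4\Big)^{1/2}\Big\}. \tag{S2}
$$

*Lower bound in (i).* Let $z=1+\delta$ and $\epsilon=\delta/z$, so that $\phi(\delta)=\delta\epsilon$. Treating $\delta\le1$ and $\delta>1$ separately shows that
$$
k\delta^2\epsilon\ge k\delta\epsilon^2\to\infty.
$$
Take $v_i=z^{1-i}$ for $i\le k$. Then
$$
zv_1^2+2\sum_iv_iv_{i+1}=(z+z^{-1})\|v\|^2-z^{1-2k}.
$$
We have $z^{1-2k}\le(k\delta)^{-1}\to0$, $\|v\|^2\asymp\epsilon^{-1}$, $\sum iv_i^2\le\epsilon^{-2}$ and $\sum v_i^4\le\epsilon^{-1}$. Since $\lambda(\delta)=m+\nu+\rho(z+z^{-1})$, the Rayleigh quotient of $v$ and (S2) give
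$$
E\{\lambda(\delta)-f(\delta)\}_+\le C\rho\{(k\epsilon)^{-1}+(\epsilon/k)^{1/2}\}=o\{\rho\phi(\delta)\}. \tag{S3}
$$

*Upper bound in (i).* Write $t=t(\delta)$. Then $f(\delta)^{1/2}$ is the maximum of $t^{1/2}xv_1+y^\top G^*v$ over unit vectors $v$ and $(x,y)$. Let $g_0\in\mathbb R$, $g\in\mathbb R^m$ and $g'\in\mathbb R^\nu$ be standard normal and independent of each other and of $G^*$. Consider the processes
$$
y^\top G^*v+\|y\|g_0\qquad\text{and}\qquad \|y\|g^\top v+g'^\top y.
$$
The covariance of the first minus that of the second is $(\|y\|\|\tilde y\|-y^\top\tilde y)(1-v^\top\tilde v)\ge0$, and the variances are equal. Slepian's lemma applies after adding the same deterministic function to both. Together with Jensen's inequality, it gives
$$
\{Ef(\delta)^{1/2}\}^2\le E\max_{\|v\|=1}\{tv_1^2+(g^\top v+\|g'\|)^2\}.
$$

Let $\xi=\|(g_2,\ldots,g_m)\|$ and $\xi'=\|g'\|$. Put $\zeta=(|m-\xi^2|+2|\rho-\xi\xi'|)/\rho$, so that $E\zeta^2=O(1/k)=o(\delta^2)$. With $c=(1-v_1^2)^{1/2}$, we have $|g^\top v|\le|g_1v_1|+\xi c$ and $1-c\le v_1^2$. For any $u>0$, the expression being maximized is at most
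$$
\begin{aligned}
&g_1^2+(\xi+\xi')^2+(t-\xi^2)v_1^2-2\xi\xi'(1-c)+2|g_1v_1|(\xi+\xi')\\
&\quad\le g_1^2+(\xi+\xi')^2+\frac{g_1^2(\xi+\xi')^2}{\rho u}+\rho\{(z+u+\zeta)(1-c^2)-2(1-c)\}.
\end{aligned}
$$
The maximum of the last braces over $c$ is $\phi(\delta+u+\zeta)$. Hence
$$
\{Ef(\delta)^{1/2}\}^2\le\lambda(0)+\frac{4\rho}{ku}+\rho\phi(\delta)\,E\{1+(u+\zeta)/\delta\}^2 .
$$
Because $k\delta\phi(\delta)\to\infty$, we can choose $u=o(\delta)$ with $ku\phi(\delta)\to\infty$. The bound is then $\lambda(\delta)+o\{\rho\phi(\delta)\}$.

Let $X=f(\delta)^{1/2}-\lambda(\delta)^{1/2}$. By this bound and (S3), both $(EX)_+$ and $E(X_-)$ are $o\{\rho\phi(\delta)\lambda(\delta)^{-1/2}\}$. The same then holds for $E|X|$, and (i) follows because $\rho\phi(\delta)\le\lambda(\delta)$.

*Part (ii).* The upper bounds follow from (i) applied to $L\eta$, since $\mu_1\le f(\delta)\le f(L\eta)$ for large $L$. If $q$ is bounded, then $m$ is bounded and $W=\nu I+O_P(\nu^{1/2})$, which gives the lower bound.

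Otherwise let $b=\lceil k^{1/3}\rceil$. For $j=1,\ldots,K$, let $v^{(j)}$ be the unit vector proportional to $\sin(\pi i/b)$ at positions $jb+i$, $0<i<b$, and zero elsewhere. These vectors are orthogonal to $e$, and mutually orthogonal with respect to both $I$ and the tridiagonal matrix. Thus
$$
\mu_K\ge m+\nu+\rho\min_j\Psi(v^{(j)}).
$$
By (S2), $\Psi(v^{(j)})=2\cos(\pi/b)+O_P(\eta^2)=2+O_P(\eta^2)$.

*Part (iii).* Multiply the first $(K+1)b$ of the $\chi_i$ by $1+C'\eta^2$ if $\nu\le m$. Otherwise do the same to the $\tilde\chi_i$. Each altered variable has at most $k$ degrees of freedom, so the divergence of the new law from the old is $O(bk\eta^4)=O(1)$.

The diagonal part of each $\Psi(v^{(j)})$ increases. Its off-diagonal part, which is $2+o_P(1)$, is multiplied by $1+C'\eta^2$. For large fixed $C'$, the event in (iii) therefore eventually has probability at least $1/2$ under the new law. Now apply (S1). ∎

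### S3. *Overlaps*

In this subsection $A$ is nonrandom, and $\delta_j$ is defined by $t_j=t(\delta_j)$. After rotating the columns of $B$, write $A=\Delta^{1/2}V^\top$, where $\Delta=\mathrm{diag}(t_1,\ldots,t_d)$ and $V^\top V=I$. Let $v_j$ now denote the unit eigenvector of $D^{*\top}D^*=W+V\Delta V^\top$ with eigenvalue $\hat\lambda_j$. The $j$th column of $O$ is
$$
x_j=\hat\lambda_j^{-1/2}Av_j.
$$
Let $\psi$ be the smallest eigenvalue of $OO^\top$, and write $R(y)=(yI-W)^{-1}$ for $y>\mu_1$.

LEMMA B. *Let $d=1$ and $\delta=\delta_1$. Then $\psi=O_P\{\kappa\eta h(\delta/\eta)\}$. If $\delta\ge-1/2$ and $\delta/\eta$ is bounded above, then also $\kappa\eta h(\delta/\eta)/\psi=O_P(1)$.*

*Proof.* Write $e=V$ and $t=t(\delta)$, so that $\psi=\sum_{j\le K}t(e^\top v_j)^2/\hat\lambda_j$. For $j\le K$ we have $\hat\lambda_j\ge\mu_K=\lambda(0)\{1+o_P(1)\}$.

*Upper bound.* If $\delta\ge1$, then $\psi\le t/\mu_K=O_P(\kappa\delta)$, as required. If $\delta<1$, then $t/\mu_K=O_P(\kappa)$, and it remains to bound $\sum_{j\le K}(e^\top v_j)^2$.

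Let $L\to\infty$ and $\delta'=L(\delta_++\eta)$. Let $v'$ be the leading unit eigenvector of $W+t(\delta')ee^\top$. The two eigenvalue equations give
$$
\{f(\delta')-\hat\lambda_j\}\,v_j^\top v'=\rho(\delta'-\delta)(e^\top v_j)(e^\top v'). \tag{S4}
$$
By Lemma A, w.h.p. $0\le f(\delta')-\hat\lambda_j\le2\rho\phi(\delta')$ for $j\le K$. Using $v'$ as a test vector gives
$$
f(\delta'/2)\ge f(\delta')-\rho\delta'(e^\top v')^2/2.
$$
Lemma A(i) then shows that $(e^\top v')^2\ge\phi(\delta')/(2\delta')$ w.h.p. Square (S4), sum over $j$, and use $\sum_j(v_j^\top v')^2\le1$. Since $\delta'-\delta\ge|\delta|+\eta$, w.h.p.
$$
\sum_{j\le K}(e^\top v_j)^2\le\frac{8\delta'^3}{(\delta'-\delta)^2}\le8L^3\eta\,h(\delta/\eta).
$$

*Lower bound.* Now let $\delta'=L\eta$, $t'=t(\delta')$, $y=f(\delta)$ and $y'=f(\delta')$. Let $e_i$ be the coordinates of $e$ in an eigenbasis of $W$. By invariance, $e_1^2$ is distributed as a squared coordinate of a uniform unit vector, so $1/(me_1^2)=O_P(1)$. In particular, $y>\mu_1$ almost surely.

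The eigenvalue equations give $e^\top R(y)e=1/t$, $e^\top R(y')e=1/t'$ and $(e^\top v_1)^2=\{t^2e^\top R(y)^2e\}^{-1}$. Thus
$$
\beta:=\frac1t-\frac1{t'}=\sum_i\frac{e_i^2(y'-y)}{(y-\mu_i)(y'-\mu_i)} .
$$
By Lemma A, $c=(y'-\mu_1)/(y'-y)\le2$ w.h.p. The ratio $(y'-\mu_i)/(y-\mu_i)$ is largest at $i=1$, so $e^\top R(y)^2e\le c\beta/(y-\mu_1)$. The first term of the sum gives $1/(y-\mu_1)\le c\beta/e_1^2$. Hence w.h.p.
$$
(e^\top v_1)^2\ge\frac{e_1^2\,t'^2}{4(t'-t)^2}\ge\frac{me_1^2}{4kL^2(\eta+\delta_-)^2},
$$
where we used $t(0)^2/\rho^2\ge m/k$. Under the stated conditions, $k^{-1}(\eta+\delta_-)^{-2}\asymp\eta h(\delta/\eta)$ and $t/\hat\lambda_1\ge\kappa/3$ w.h.p. This proves the claim. ∎

The next lemma must allow signals of very different sizes. We bound the determinant of $(x_1,\ldots,x_d)$ from below and its column lengths from above, which avoids any assumption on gaps between the signals.

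LEMMA C. *If $\delta_d/\eta\to\infty$, then w.h.p. $\psi\ge c\min(1,\kappa\delta_d)$, where $c>0$ depends only on $d$.*

*Proof.* Let $\delta/\eta\to\infty$, and let $e$ be a nonrandom unit vector. For fixed $\epsilon\in(0,1)$, Lemma A(i) gives w.h.p.
$$
\mu_1\le f\{(1-\epsilon)\delta\}<\lambda(\delta)<f\{(1+\epsilon)\delta\}.
$$
Hence $1/[e^\top R\{\lambda(\delta)\}e]$ lies between $t\{(1-\epsilon)\delta\}$ and $t\{(1+\epsilon)\delta\}$. That is,
$$
t(\delta)\,e^\top R\{\lambda(\delta)\}e=1+o_P\{\rho\delta/t(\delta)\}.
$$
Apply this to the columns of $V$ and their normalized pairwise sums. With $Q(y)=\{V^\top R(y)V\}^{-1}$, polarization gives w.h.p.
$$
t(4\delta/5)I\le Q\{\lambda(\delta)\}\le t(6\delta/5)I. \tag{S5}
$$
We work on the event that $\lambda(\delta)>\mu_1$ and (S5) hold at $\delta_j/4$, $\delta_j/2$, $2\delta_j$ and $5\delta_j$, for all $j\le d$.

For $y>\mu_1$, the number of $\hat\lambda_j$ above $y$ equals the number of positive eigenvalues of $\Delta-Q(y)$. Therefore
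$$
\lambda(\delta_j/2)<\hat\lambda_j\le\lambda(2\delta_j)\qquad(j\le d),
$$
while interlacing gives $\hat\lambda_j\le\mu_1$ for $j>d$. Put $a_j=V^\top v_j$ and $\psi_j=t_j\phi(\delta_j)/(\hat\lambda_j\delta_j)$.

*The determinant.* Let $y_0=\lambda(\delta_d/4)$. By (S5), $0<\Delta-Q(y_0)\le\rho\,\mathrm{diag}(\delta_1,\ldots,\delta_d)$. The Woodbury identity gives
$$
\{\Delta-Q(y_0)\}^{-1}=\sum_{j\le m}\frac{a_ja_j^\top}{\hat\lambda_j-y_0}\le\sum_{j\le d}\frac{a_ja_j^\top}{\hat\lambda_j-y_0}.
$$
For $j\le d$ we have $\hat\lambda_j-y_0\ge\rho\{\phi(\delta_j/2)-\phi(\delta_j/4)\}\ge\rho\phi(\delta_j)/8$. Taking determinants,
$$
\det(x_1,\ldots,x_d)^2=\det(a_1,\ldots,a_d)^2\prod_{j\le d}\frac{t_j}{\hat\lambda_j}\ge8^{-d}\prod_{j\le d}\psi_j. \tag{S6}
$$

*The columns.* Fix $j\le d$, and let $u=V\Delta a_j$ and $y'=\lambda(5\delta_j)$. Then $v_j=R(\hat\lambda_j)u$ and $u^\top R(\hat\lambda_j)u=\hat\lambda_j\|x_j\|^2$. By (S5) and monotonicity of $R$,
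$$
V^\top R(\hat\lambda_j)V\ge I/t(3\delta_j),\qquad V^\top R(y')V\le I/t(4\delta_j).
$$
Consequently,
$$
1=u^\top R(\hat\lambda_j)^2u\ge\frac{u^\top\{R(\hat\lambda_j)-R(y')\}u}{y'-\hat\lambda_j}
\ge\frac{\hat\lambda_j\|x_j\|^2\rho\delta_j}{t(4\delta_j)(y'-\hat\lambda_j)} .
$$
As $t(4\delta_j)\le4t_j$ and $y'-\hat\lambda_j\le25\rho\phi(\delta_j)$, we obtain $\|x_j\|^2\le100\psi_j$.

The $d\times d$ matrix with columns $x_j/\psi_j^{1/2}$ thus has bounded norm and, by (S6), determinant bounded away from zero. Its smallest singular value is bounded below, so $\psi\ge c\min_j\psi_j$. Finally, $\hat\lambda_j\le4\lambda(\delta_j)$ and
$$
\lambda(\delta)/t(\delta)=1+(\nu/m)^{1/2}/(1+\delta).
$$
Hence $\psi_j\ge\kappa\delta_j/\{4(1+\kappa\delta_j)\}$, which completes the proof. ∎

### S4. *The information in $T$*

Let $\Pi=\mathcal B(r,p)$. For $x\in\mathbb R^K$, let $\Pi_x$ be the law of $(I-xx^\top)^{1/2}J(I-xx^\top)^{1/2}$ with $J\sim\mathcal B(r,p-1)$.

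LEMMA D. *Under (1), $\mathrm{KL}(\Pi_x\,\|\,\Pi)\le C(1+r\|x\|^4)$ for all large $n$ and all $\|x\|^2\le1/2$.*

*Proof.* The density of $\Pi$ is proportional to $\det(T)^{(r-K-1)/2}\det(I-T)^{(p-K-1)/2}$ (Muirhead, 1982, §3.3). The map $J\mapsto T$ has Jacobian $(1-\|x\|^2)^{(K+1)/2}$. With $F=J(I-J)^{-1}$, we have $\det(I-T)=\det(I-J)(1+x^\top Fx)$. Hence
$$
\begin{aligned}
\log\frac{d\Pi_x}{d\Pi}={}&-\frac r2\log(1-\|x\|^2)-\frac{p-K-1}2\log(1+x^\top Fx)\\
&+\frac12\log\det(I+F)+\log E\{\det(I-J)^{1/2}\}.
\end{aligned}
$$
The matrix $F$ is distributed as $W_2^{-1/2}W_1W_2^{-1/2}$, with $r$ and $p-1$ degrees of freedom. Standard Wishart moments give $EF=rI/(p-K-2)$ and $E\|F\|^2=O(r^2/p^2)$.

The first term is at most $r(\|x\|^2+\|x\|^4)/2$. Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$, the mean of the second is at most $-r\|x\|^2/2+O(r^2\|x\|^4/p)$. The mean of the third is at most $E\,\mathrm{tr}(F)/2=O(1)$, and the fourth is negative. Add these bounds and use $r=O(p)$. ∎

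### S5. *Proofs of the theorems*

By Lemma 1 and $\nu/N=1+O(1/N)$, we have $\delta_j/\eta=w_j+o_P(1+|w_j|)$. Hence $h(\delta_j/\eta)/h(w_j)\to1$ in probability. Since $A$ is independent of $W$, we may apply Lemmas A–C conditionally on $A$, along subsequences on which these convergences hold almost surely. Note also that
$$
r^{1/2}\kappa\eta\,h(w_j)\asymp\gamma_j. \tag{S7}
$$

*Proof of Theorem 2.* Use the representation in Lemma 2. The quadratic forms of $T$ and $J$ agree on the null space of $O$, which has dimension at least $K-d$. Thus $\hat d_\alpha>d$ implies $\lambda_{\min}(J)<c_\alpha$. Now
$$
\lambda_{\min}(J)=\min_{v\ne0}\frac{v^\top W_1v}{v^\top(W_1+W_2)v}
$$
can only decrease when $d$ degrees of freedom are added to $W_2$. This proves (i).

For (ii), we first show that $r^{1/2}\psi\to\infty$ in probability. If $w_d\to\infty$, this follows from Lemma C, (S7) and $r\to\infty$. It remains to treat $d=1$ with $w_1$ bounded above. If $\theta_1\le3(mN)^{1/2}/4$, then $\gamma_1=O\{(r/p)^{1/2}q^{-1/2}\}$ is bounded. So $\gamma_1\to\infty$ forces $\delta_1\ge-1/2$ w.h.p., and the lower bound of Lemma B applies.

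On the $d$-dimensional row space of $O$,
$$
v^\top Tv\le(1-\psi)\lambda_{\max}(J)\|v\|^2.
$$
The central limit theorem gives $J=(r/N)\{I+O_P(r^{-1/2})\}$ and $c_\alpha=(r/N)\{1+O(r^{-1/2})\}$. Hence w.h.p. $T$ has at least $d$ eigenvalues below $c_\alpha$. ∎

*Proof of Theorem 1.* Sufficiency follows from Theorem 2.

Under both $P_0$ and $P_1$, the law of $(\Lambda,U)$ is invariant under separate orthogonal transformations of the first $p$ and last $r$ rows of $U$. The orbit of $U$ is determined by $T$. The conditional law of $U$ given $(\Lambda,T)$ is therefore uniform on that orbit under both models. So $U$ may be replaced by $T$, with or without $\Lambda$.

Suppose $\gamma_1$ is bounded. Under $P_0$, $T$ has law $\Pi$ and is independent of $\Lambda$. Under $P_1$, given $\Lambda$ and $x=O^\top$, it has law $\Pi_x$. Lemma B and (S7) give $r^{1/2}\|x\|^2=O_P(1)$. By Lemma D,
$$
\mathrm{KL}(\Pi_x\,\|\,\Pi)=O_P(1)\quad\text{under }P_1. \tag{S8}
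$$
By (S1), $\Pi(E_n)\to0$ implies $P_1(T\in E_n)\to0$. This contiguity is the second assertion. If $\gamma_1$ does not tend to infinity, apply it along a subsequence on which $\gamma_1$ is bounded. ∎

*Proof of Theorem 3.* The definitions give $w_j=(\tau_j-\tau^{(r)})(1+r/p)^{-1/2}$.

If $r=O(r^*)$, then $\tau^{(r)}$ is bounded. So $\gamma_j\to\infty$ exactly when $(r/r^*)^{1/2}\tau_j\to\infty$, and in that case $w_j\to\infty$. If $r/r^*\to\infty$, the first condition in (ii) gives $\gamma_1=O\{(r/r^*)^{-3/2}\}$, and the second gives $w_d\to\infty$ and $\gamma_d\to\infty$. Parts (i) and (ii) now follow from Theorems 1 and 2.

Every sequence $r/r^*$ has a subsequence that is bounded or tends to infinity, so (i) and (ii) give the first claim of (iii). Part (i) shows that $r\asymp r^*$ suffices for the second. Conversely, if $r/r^*$ tends to zero or infinity along a subsequence, then (i) or (ii) shows that separation fails when $\tau_1\to\infty$ slowly enough.

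Such signals exist in Example 2 when $p=o(n^2)$. A Gaussian linear model with equiprobable slices realizes every sufficiently small value of $\ell_1$. ∎

*Proof of Theorem 4.* The values of $\lambda(0)$ for $\nu=N$ and $\nu=N-1$ differ by $O(\rho/k)=o(\rho\eta^2)$, so we need not distinguish them. If $w_1\to\infty$, then $\hat\lambda_1$ separates by Lemma A(i) and (ii). With Theorem 1, this proves sufficiency in (i) and (ii).

*Necessity in (i).* Suppose $w_1$ is bounded above. Under $P_0$, the ordered nonzero eigenvalues of $D^*D^{*\top}$ have density proportional to
$$
\prod_{i<j}(y_i-y_j)_+\prod_iy_i^{(|N-m|-1)/2}e^{-y_i/2}.
$$
Each factor, and hence the density, satisfies $g(y\vee y')g(y\wedge y')\ge g(y)g(y')$. For a density with this property, the conditional mean of an increasing function, given some of the coordinates, is increasing in those coordinates (Karlin & Rinott, 1980).

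The law of the eigenvalues under $P_1$ is unchanged if the signal direction $b$ is made uniform on the sphere of $\mathbb R^N$. Their likelihood ratio is therefore
$$
(1+\ell_1)^{-m/2}\,E_b\exp\Big\{\frac{\ell_1}{2(1+\ell_1)}\sum_iy_ib_i^2\Big\},
$$
which is increasing in every $y_i$. It follows that the likelihood ratio $\mathcal L$ of $\Lambda$ is increasing.

Let $\bar y=\lambda(0)+C\rho\eta^2$. Every point with $\hat\lambda_1\le\bar y$ lies coordinatewise below every point with $\hat\lambda_K>\bar y$. Since $E_0\mathcal L=1$, we have $\mathcal L\le1/P_0(\hat\lambda_K>\bar y)$ on $\{\hat\lambda_1\le\bar y\}$. For every set $E$, then,
$$
P_1(\Lambda\in E)\le P_1(\hat\lambda_1>\bar y)+\frac{P_0(\Lambda\in E)}{P_0(\hat\lambda_K>\bar y)}.
$$
Lemma A(ii) makes the first term arbitrarily small for large $C$. Lemma A(iii) bounds the denominator away from zero. So the law of $\Lambda$ under $P_1$ is contiguous to its law under $P_0$.

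*Necessity in (ii).* Suppose also that $\gamma_1$ is bounded, and let $P_0\{(\Lambda,T)\in E_n\}\to0$. The section $E_n(\Lambda)$ satisfies $\Pi\{E_n(\Lambda)\}\to0$ in $P_0$-probability, and hence in $P_1$-probability. By (S1) and (S8), $\Pi_x\{E_n(\Lambda)\}\to0$ in $P_1$-probability. Thus $P_1\{(\Lambda,T)\in E_n\}\to0$.

*Part (iii).* Again suppose $w_1$ and $\gamma_1$ are bounded above. Put $c=(r/N)(1-Cr^{-1/2})$. By Lemmas 2 and B, we can fix $C$ so that, for large $n$,
$$
P_1(T_i\ge cI\text{ for all }i\le s)\ge3/4.
$$
Under $P_0$, every subsequential limit of $r^{1/2}(NT/r-I)$ is a nondegenerate Gaussian symmetric matrix, because $p/N$ is bounded away from zero. So $P_0(T\le cI)$ is bounded away from zero.

Let $E=\{\Lambda:\hat d(\Lambda,cI,\ldots,cI)\ne0\}$. If $P_1(\Lambda\in E)\le1/2$, monotonicity gives $P_1(\hat d=0)\ge1/4$. Otherwise contiguity bounds $P_0(\Lambda\in E)$ away from zero. If all $s$ augmentations satisfy $\Lambda\in E$ and $T\le cI$, then monotonicity gives $\hat d\ne0$. The augmentations are independent and identically distributed given $D$, so Jensen's inequality yields
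$$
P_0(\hat d\ne0)\ge E_0\{P_0(\Lambda\in E,\,T\le cI\mid D)^s\}\ge\{P_0(\Lambda\in E)\,P_0(T\le cI)\}^s .
$$
In either case one error probability stays away from zero. ∎

*Proof of Theorem 5.* By scaling, take $\sigma=1$. We can write $D^\top D$ as $D_0^\top D_0$ plus a positive semidefinite matrix of rank at most $d$, where $D_0$ is a $p\times m$ standard normal matrix. Let $l_j^0$ be the eigenvalues of $D_0^\top D_0$. Then $l_j^0\le l_j\le l_{j-d}^0$ for $K<j\le q$. Hence $\sum_{j>K}l_j$ lies between two numbers, each equal to $\mathrm{tr}(D_0^\top D_0)$ minus $K$ of $l_1^0,\ldots,l_q^0$.

The trace is $mp+O_P\{(mp)^{1/2}\}$. All $q$ singular values of $D_0$ lie within $q^{1/2}+O_P(1)$ of $\max(m,p)^{1/2}$ (Davidson & Szarek, 2001, Theorem II.13). So $l_j^0=\max(m,p)+O_P\{(mp)^{1/2}\}$ uniformly in $j\le q$, and
$$
\hat\sigma^2=1+O_P\{(mp)^{-1/2}\}.
$$
Given $D$, the divergence between the two laws of the appended rows is
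$$
\tfrac12rm(\hat\sigma^2-1-\log\hat\sigma^2)=O_P(r/p)=o_P(1).
$$
Pinsker's inequality and bounded convergence complete the proof. ∎
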